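# DIMENSION-FREE CALIBRATION OF LIKELIHOOD-RATIO PESSIMISM: SHARED TRANSITION MODELS WITH OBSERVED DRAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Likelihood-based offline reinforcement learning sets its budget high enough to contain the true model, so the budget grows with the number of parameters. We show that a lower confidence bound on a policy's value can avoid this cost, even when transitions share parameters. The setting is any known simulator driven by unknown distributions, each observed through an independent sample of exogenous size. It includes tabular, factored, and parameter-tied models with history-dependent policies.

We make two changes to the coupled objective. Each distribution receives one fictitious observation that ends the episode with zero return, and an episode that uses an observation twice also returns zero. For every fixed policy with nonnegative integrable return, the penalized objective then satisfies an exponential inequality with constant one. With $n$ observations, a budget $b=\log(1/\beta)+O(\log\log(3n/\beta))$ gives confidence $1-\beta$, without any condition on dimension, horizon, or coverage.

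For bounded returns and episode lengths, the expected margin is at most $\sqrt{2b}$ Cramér–Rao standard errors plus a remainder. Under single-policy coverage the remainder has order $b/n$; it depends on the number of distributions but not on their alphabets. This yields a guarantee for selection from a finite policy class. Counterexamples show that the budget must grow with dimension for the uncorrected objective, when observations are reused, and when mixture modes are latent.

## 1 INTRODUCTION

Constrained Pessimistic Policy Optimization with likelihood-ratio constraints (CPPO-LR) scores a policy by its worst return among models whose log likelihood is within $b$ of the maximum (Uehara & Sun, 2023). Anonymous (2027) analyze the loss from replacing this coupled set by its rectangular hull. Their fixed-sample budget is

$$b=D+\sqrt{2D\log(1/\beta)}+\log(1/\beta),\tag{1}$$

where $D$ counts free transition probabilities. They also note that their calibration can charge the full tabular dimension to a model with shared parameters.

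A budget of this size removes the statistical reason to couple. Suppose $m$ nondegenerate rows contribute standard errors $s_1,\dots,s_m$ to the estimated value. The coupled margin is $(2b\sum_i s_i^2)^{1/2}$ to first order. When $b\ge D\ge m$, Cauchy–Schwarz makes this at least $\sqrt2\sum_i s_i$, so the errors might as well have been added row by row. For a fixed regular model, Wilks's theorem says that a scalar value needs only *one degree of freedom*. That limit gives no guarantee when parameters outnumber observations or some rows are rarely seen.

Can a coupled likelihood objective be calibrated at every sample size without a dimension term? We answer this for all models in which the draws from the unknown distributions are observed. The return can then be a power series of unbounded degree in each distribution, so neither row-wise dynamic programming nor an inequality for one mean applies directly.

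Our main result is an **exponential inequality for the coupled likelihood** with one fictitious observation per distribution and no reuse of observations (Theorem 1). It gives a budget depending only on $\beta$ and $\log\log n$ (Theorem 2). For example, $b=9$ gives 95% confidence with up to $10^6$ observations, in every such model. Formula (1) exceeds $99{,}000$ for a fully sampled, full-support table with 100 states and 10 actions.

For bounded episodes, we bound the expected margin by the efficient standard error and an explicit remainder (Theorem 6). For selection among finitely many policies, the logarithm of their number replaces the parameter count (Corollary 7). Theorem 8 shows why corrections and observed draws are needed.

## 2 The shared model and its likelihood objective

There are $m$ *sources*. Source $i$ has a finite alphabet $\mathcal X_i$ and an unknown law $p_i^\star$. Fix a policy. An *episode* is a known randomized procedure that adaptively requests draws from the sources and returns $Y\ge0$. Each request to source $i$ receives an independent outcome with law $p_i$. Let $\tau_i$ count these requests, and set $Y=0$ if the episode never ends. Write

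$$J(p)=\mathbb E_pY,\qquad J^\star=J(p^\star)<\infty .$$

The policy and all known dynamics are part of the procedure. In a tabular Markov decision process (MDP), the sources are the transition rows. In a factored MDP with known structure, they are the conditional laws of the factors given their parents. In the forest model of Anonymous (2027), one Bernoulli source is shared by every state. Discounting is represented by stopping with probability $1-\gamma$ at each step. The state space may be infinite, and the policy may use memory or partial observations.

The data are independent outcomes $X_{ij}\sim p_i^\star$ for $1\le j\le N_i$. The counts $N_i\ge0$ are fixed; for an exogenous random design, all statements hold conditionally on them. Put

$$n=\sum_iN_i\ge1,\qquad M_i=N_i+1,\qquad \phi(y)=y-1-\log y .$$

With empirical laws $\widehat p_i$, the ordinary likelihood region is $\mathcal U_b=\{p:\sum_{i:N_i>0}N_iD_{\rm KL}(\widehat p_i\|p_i)\le b\}$.

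**Weighted replay.** Let $w_i$ be a probability vector on $\{0,\dots,N_i\}$. Answer each request to source $i$ by drawing an independent index $j\sim w_i$. If $j=0$, or if $(i,j)$ has already been used in this episode, abort with return zero. Otherwise answer $X_{ij}$.

Let $F(w)$ be the expected return of this replay, given the data. It is a polynomial with nonnegative coefficients, affine in each $w_{ij}$ and free of the $w_{i0}$. Its coefficients are almost surely finite because $J^\star<\infty$. Define

$$K(w)=-\sum_{i}\sum_{j=0}^{N_i}\log(M_iw_{ij})=\sum_{i,j}\phi(M_iw_{ij}),\qquad \underline J(b)=\min_{K(w)\le b}F(w).\tag{2}$$

Thus $K$ is the empirical log likelihood ratio after one failure is appended to each source. *One budget is shared by all sources.* Let $\widehat w$ denote uniform weights, and put $\widehat J=F(\widehat w)=\underline J(0)$.

## 3 What the corrected objective guarantees

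### 3.1 An exponential inequality with no dimension term

**Theorem 1 (Coupled likelihood inequality).** *In the setting of Section 2, for every fixed $\lambda>0$,*

$$\mathbb E\exp\Big(\min_w\big\{\lambda\,(F(w)-J^\star)+K(w)\big\}\Big)\le1.\tag{3}$$

*Hence, with probability at least $1-\beta$,*

$$J^\star\ge\min_w\Big\{F(w)+\frac{K(w)}\lambda\Big\}-\frac{\log(1/\beta)}\lambda .$$

No bound on the return or episode length is assumed, and sources may have no data. The objective has the return-plus-likelihood form used in adversarial model fitting (Rigter et al., 2022).

The proof never places the true model in a confidence set. For one source, we replace the normalization constraint by a Gamma-distributed multiplier. The exponentiated objective is then concave in the contribution of each observation, so the observations can be averaged out one at a time. What remains is a transport inequality for the Gamma law of shape $N_i+1$. Since the one-source inequality has constant exactly one, sources combine without loss. Appendix A gives the proof.

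### 3.2 From the inequality to a budget

**Theorem 2 (Dimension-free budget).** *In the setting of Section 2, for every $b>1$,*

$$\mathbb P\{\underline J(b)>J^\star\}\le\big(1+e\lceil b\log n\rceil\big)e^{-b}.\tag{4}$$

*For $\beta\in(0,1)$, the right side is at most $\beta$ at*

$$b_n(\beta)=x+\log(2x),\qquad x=\log\frac{4\log(en)}\beta .\tag{5}$$

The multiplier associated with the constraint in (2) depends on the data. Convexity in $\log w$ reduces its possible values to a short geometric grid, which is the only source of the factor $\log n$.

### 3.3 The ordinary region and adaptive collection

For bounded returns, both corrections can be moved into the reward. The uncertainty set is then the ordinary CPPO-LR region.

**Corollary 3 (Ordinary region with a count penalty).** *If also $Y\in[0,1]$ and $b=b_n(\beta)$, then with probability at least $1-\beta$,*

$$J^\star\ge\inf_{p\in\mathcal U_b}\mathbb E_p\Big[Y-(b+1)\sum_i\frac{\tau_i(\tau_i+1)}{N_i+1}\Big].$$

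The penalty has order $1/N_i$, whereas usual pessimistic bonuses have order $1/\sqrt{N_i}$. In high dimension, $\mathcal U_b$ will typically exclude $p^\star$.

**Corollary 4 (Predictable sampling with quotas).** *Suppose finitely many observations are collected adaptively, and each has law $p_i^\star$ given the past and the selected source $i$. Fix quotas $N_i$ in advance. Keep the first $N_i$ outcomes of source $i$, and let unfilled indices abort the replay. Then Theorems 1 and 2 hold.*

This covers trajectories from any behavior policy. It does not permit replacing the quotas by the realized counts.

## 4 From a valid budget to an offline performance guarantee

A valid bound is useful only if it is close to $J^\star$. Define

$$c_{ij}=\widehat w_{ij}\,\partial_{ij}F(\widehat w),\qquad \bar c_i=\frac1{M_i}\sum_{j=0}^{N_i}c_{ij},\qquad \widehat\Sigma^2=\sum_i\sum_{j=0}^{N_i}(c_{ij}-\bar c_i)^2,\qquad\widehat c=\max_{i,j}c_{ij}.$$

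Here $c_{i0}=0$. For $j\ge1$, $c_{ij}$ is the part of $\widehat J$ earned by replays that use observation $(i,j)$.

**Proposition 5 (Empirical Bernstein form).** *For every dataset and $b>0$,*

$$\underline J(b)\ge\widehat J-\sqrt{2b}\,\widehat\Sigma-b\,\widehat c.\tag{6}$$

*At $b=b_n(\beta)$, the right side is therefore a $1-\beta$ lower confidence bound for $J^\star$.*

This bound needs no optimization. To compare it with the truth, assume $Y\in[0,1]$ and that every episode makes at most $T\ge1$ requests. Let $Z_{it}$ be the outcome supplied to the $t$th request to source $i$, if that request occurs. Under $p^\star$, set

$$d_i=\mathbb E\tau_i,\qquad g_i(x)=\sum_{t=1}^T\mathbb E\big[Y\mathbf 1\{\tau_i\ge t\}\mid Z_{it}=x\big],$$

$$\Sigma^2=\sum_i\frac{\operatorname{Var}_{p_i^\star}(g_i)}{M_i},\qquad\kappa=\max_i\frac{d_i}{M_i},\qquad B=\sum_i\frac{d_i}{M_i}.$$

The function $g_i$ is the gradient of $J$ in $p_i$. Thus $\Sigma^2$ is the Cramér–Rao variance *of the shared model*, with $N_i+1$ in place of $N_i$.

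**Theorem 6 (Efficient margin).** *In the setting of Section 2, suppose $Y\in[0,1]$ and $\sum_i\tau_i\le T$. For all counts and all $b>0$,*

$$J^\star-\mathbb E\,\underline J(b)\le\sqrt{2b}\,\Sigma+\big(T+3T\sqrt b+b\big)B,\qquad\Sigma^2\le\kappa\operatorname{Var}(Y).\tag{7}$$

Every quantity on the right refers to the true model. Sources that the policy never reaches contribute nothing, and alphabet sizes do not appear.

**Corollary 7 (Comparator guarantee).** *Let $\Pi$ be a fixed finite set of policies, each satisfying the assumptions of Theorem 6. Write $J^\pi$ for the true value of $\pi$. Put $b=b_n(\beta/|\Pi|)$ and let $\widehat\pi$ maximize $\underline J^\pi(b)$. Then $J^{\widehat\pi}\ge\underline J^{\widehat\pi}(b)$ with probability at least $1-\beta$. For every $\pi^\dagger\in\Pi$,*

$$J^{\pi^\dagger}-\mathbb EJ^{\widehat\pi}\le\sqrt{2b}\,\Sigma_{\pi^\dagger}+\big(T+3T\sqrt b+b\big)B_{\pi^\dagger}+\beta.\tag{8}$$

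*If the comparator satisfies $d_i/T\le CN_i/n$ for all $i$, then*

$$\Sigma_{\pi^\dagger}^2\le\frac{CT\operatorname{Var}^{\pi^\dagger}(Y)}n,\qquad B_{\pi^\dagger}\le\frac{CTm}n .$$

With $\beta=1/(2n)$, the leading term has order $\Sigma_{\pi^\dagger}\sqrt{\log(2n|\Pi|)}$. The budget (1) gives a first-order margin of at least $\Sigma_{\pi^\dagger}\sqrt{2D}$. The gain is therefore largest when a moderate set of candidates is compared in a rich model. Only the comparator needs coverage.

## 5 When the dimension returns

**Theorem 8 (Three obstructions).** *Each of the following occurs with $Y\in[0,1]$.*

*(a) No fictitious observation. There are problems with $m$ binary sources and $T=1$ such that, whenever $b=o(\sqrt m)$,*
$$\liminf_{m\to\infty}\mathbb P\Big\{\min_{p\in\mathcal U_b}J(p)>J^\star\Big\}\ge\frac12 .$$

*(b) Reuse. Keep the fictitious observation, but allow a replay to repeat indices. For every $N\ge1$, there is a problem with one source, $N$ observations, $120N$ outcomes, and $T=2$ for which every $b\le N$ gives $\underline J(b)>J^\star$ surely.*

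*(c) Latent modes. For every $d$, there is a linear-mixture model with $d$ free parameters and $d$ rows, each sampled $N$ times, with the following property. Let $\Theta_b$ be its likelihood region based on observed successors. For $b\le d/8$ and any deterministic $\epsilon_N=o(N^{-1/2})$,*
$$\liminf_{N\to\infty}\mathbb P\Big\{\min_{\theta\in\Theta_b}J(\theta)-\epsilon_N>J^\star\Big\}\ge1-\frac{20}d .$$

Anonymous (2027) caution that mode labels and observed successors give different likelihoods. Corollary 3 and part (c) quantify the difference. With observed modes, a correction of order $1/N$ permits a dimension-free budget. With latent modes, a budget **linear in the dimension** can remain necessary after such a correction.

## 6 Discussion and conclusions

Pessimism about one value is much cheaper than containment of a model. With observed draws, the corrected coupled likelihood needs no dimension term in its budget, under any pattern of parameter sharing. Errors from different sources then combine through their squares, which gives a statistical reason to keep the coupling.

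Several limits remain. We do not know whether the factor $\log n$ in (4) is necessary. The margin and comparator bounds hold in expectation and require bounded episodes. Problem (2) is convex in logarithmic coordinates, but we prove no running-time bound, and simulated estimates of $F$ or $c_{ij}$ need their own error allowance. Appendix E separates inherited tools from new steps and compares related work.

## A THE EXPONENTIAL INEQUALITY

Let $f$ be a polynomial with nonnegative coefficients, and let $w,w^\circ$ be positive. Applying $x\ge1+\log x$ to each monomial gives

$$f(w)\ge f(w^\circ)+\sum_jw_j^\circ\,\partial_jf(w^\circ)\log(w_j/w_j^\circ).\tag{9}$$

### A.1 A transport inequality for the Gamma law

For $N\ge1$, let $\rho(u)=u^Ne^{-u}/N!$ on $(0,\infty)$.

**Lemma 9 (Gamma transport).** *Let $h\ge0$ be continuous with $\int h\rho<\infty$, and put $g(\nu)=\inf_{u>0}\{h(u)+N\phi(\nu/u)\}$. Then $\int e^g\rho\le\exp\int h\rho$.*

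*Proof.* The function $g$ is nonnegative. It is continuous because $g(\nu)+N\log\nu$ is a finite-valued infimum of affine functions. Fix $R>0$, and put $g_R=\min(g,R)$ and $Z=\int e^{g_R}\rho$.

Let $\Psi$ be the increasing bijection of $(0,\infty)$ that carries $\rho$ to $e^{g_R}\rho/Z$. Both densities are positive and continuous, so $\Psi$ is $C^1$ and $e^{g_R(\Psi)}\rho(\Psi)\Psi'=Z\rho$. Use $g_R(\Psi(u))\le h(u)+N\phi(\Psi(u)/u)$ and $\log\Psi'\le\Psi'-1$ to obtain

$$\begin{aligned}\log Z&=g_R(\Psi)+N\log(\Psi/u)-(\Psi-u)+\log\Psi'\\&\le h+(N/u-1)(\Psi-u)+\Psi'-1\;=\;h+\frac{[(\Psi-u)\rho]'}{\rho}.\end{aligned}$$

Integrate against $\rho$ over $[\epsilon,L]$. The boundary term is at most $\Psi(L)\rho(L)+\epsilon\rho(\epsilon)$. The integral $\int\Psi\rho$ is the mean of the tilted law, which is finite. Hence $\Psi(L)\rho(L)\to0$ along some sequence $L\to\infty$. It follows that $\log Z\le\int h\rho$. Let $R\to\infty$. □

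### A.2 One source

**Lemma 10 (One-source inequality).** *Let $X_1,\dots,X_N$ be i.i.d., and put $M=N+1$. For $0\le k\le N$, let $a_k\ge0$ be a function of $k$ outcomes with finite mean $\bar a_k=\mathbb Ea_k(X_1,\dots,X_k)$. Define*

$$f(w)=\sum_{k=0}^N\ \sum_{\substack{j_1,\dots,j_k\ge1\\\text{distinct}}}a_k(X_{j_1},\dots,X_{j_k})\,w_{j_1}\cdots w_{j_k},$$

*and let $W$ be the minimum of $f(w)-\sum_{j=0}^N\log(Mw_j)$ over probability vectors on $\{0,\dots,N\}$. Then $\mathbb Ee^W\le\exp\sum_k\bar a_k$.*

*Proof.* If $N=0$, then $W=a_0$. Otherwise define, for $\nu>0$,

$$G_f(\nu)=\inf_{w\in(0,\infty)^N}\Big\{f(w)+\sum_{j=1}^N\phi(\nu w_j)\Big\}.$$

**Step 1: remove the normalization.** We show that for every dataset,

$$e^W\le\int e^{G_f}\rho.\tag{10}$$

A minimizer $w^\circ$ for $W$ is positive. Put $t_j=w_j^\circ\partial_jf(w^\circ)\ge0$, so that $t_0=0$. The Lagrange condition is $\nu_0w_j^\circ=1-t_j$ for some $\nu_0$. Consequently

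$$\nu_0=1/w_0^\circ=M-\sum_jt_j\in(0,M],\qquad t_j<1,\qquad\sum_{j\ge1}(1-t_j)=\nu_0-1 .$$

Write $w_j=w_j^\circ u_j$ and apply (9). The function $t_j\log u+\phi(\nu w_j^\circ u)$ is minimized at $u=\nu_0/\nu$, with value

$$-t_j+(1-t_j)\log(\nu/\nu_0)-\log(\nu w_j^\circ).$$

Sum over $j\ge1$, and use $f(w^\circ)-\sum_{j\ge1}\log w_j^\circ=W+M\log M-\log\nu_0$. This gives

$$G_f(\nu)\ge W+(M\log M-M)-(\nu_0\log\nu_0-\nu_0)+(\nu_0-M)\log\nu .$$

Since $\int\nu^{\nu_0-M}\rho(\nu)\,d\nu=\Gamma(\nu_0)/\Gamma(M)$,

$$\int e^{G_f}\rho\ge e^W\frac{q(M)}{q(\nu_0)},\qquad q(x)=\frac{(x/e)^x}{\Gamma(x)} .$$

Now $(\log q)'(x)=\log x-\Gamma'(x)/\Gamma(x)$. This is nonnegative by Jensen's inequality, because $\Gamma'(x)/\Gamma(x)$ is the expected logarithm of a Gamma variable with shape and mean $x$. Thus $q(M)\ge q(\nu_0)$, proving (10).

**Step 2: average out the observations.** Fix $\nu$ and let $f_j=\mathbb E[f\mid X_1,\dots,X_j]$, coefficient by coefficient. Because indices are distinct, $f_j=A+w_jA'$, where $A,A'\ge0$ are polynomials in the other weights. Only monomials containing $w_j$ depend on $X_j$. Hence $f_{j-1}=A+w_j\mathbb E_jA'$, where $\mathbb E_j$ averages over $X_j$.

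For $a\ge0$, we have $\min_{w>0}\{aw+\phi(\nu w)\}=\log(1+a/\nu)$. Therefore

$$e^{G_{f_j}(\nu)}=\inf_{(w_l)_{l\ne j}}\Big(1+\frac{A'}\nu\Big)\exp\Big(A+\sum_{l\ne j}\phi(\nu w_l)\Big).$$

The expectation of an infimum is at most the infimum of the expectations, so $\mathbb E_je^{G_{f_j}(\nu)}\le e^{G_{f_{j-1}}(\nu)}$. Iterating gives

$$\mathbb Ee^{G_f(\nu)}\le e^{G_{f_0}(\nu)}.\tag{11}$$

**Step 3: integrate the multiplier.** Setting every $w_j=1/u$ shows that

$$G_{f_0}(\nu)\le\inf_{u>0}\{h(u)+N\phi(\nu/u)\},\qquad h(u)=\sum_{k=0}^N\bar a_k\frac{N!}{(N-k)!}\,u^{-k}.$$

For $k\le N$, $\int u^{-k}\rho=(N-k)!/N!$. Thus $\int h\rho=\sum_k\bar a_k$. Combine (10), Tonelli's theorem, (11), and Lemma 9. □

### A.3 Combining the sources

*Proof of Theorem 1.* Let $F^{(i)}(w_1,\dots,w_i)$ be the expected return when sources $1,\dots,i$ are replayed and the others follow their true laws. Then $F^{(0)}=J^\star$ and $F^{(m)}=F$. Write $K=\sum_iK_i(w_i)$. Choose $w_1^\circ,\dots,w_m^\circ$ in order, with $w_i^\circ$ attaining

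$$W_i=\min_{w_i}\big\{\lambda F^{(i)}(w_1^\circ,\dots,w_{i-1}^\circ,w_i)+K_i(w_i)\big\}.$$

Break ties by a fixed rule, so that $w_i^\circ$ depends only on the data of sources $1,\dots,i$.

Condition on the data of sources before $i$. In the episode defining $F^{(i-1)}$, let $a_k(x_1,\dots,x_k)$ be $\lambda$ times the expected return earned on $\{\tau_i=k\}$ when source $i$ supplies $x_1,\dots,x_k$. These functions do not depend on the data of source $i$. As a function of $w_i$, $\lambda F^{(i)}$ is exactly the polynomial of Lemma 10. Moreover,

$$\sum_{k\le N_i}\bar a_k\le\sum_{k\ge0}\bar a_k=\lambda F^{(i-1)} .$$

Thus $\exp(W_i-\lambda F^{(i-1)})$ has conditional mean at most one. The product of these factors is $\exp\{\lambda(F(w^\circ)-J^\star)+K(w^\circ)\}$, so it has mean at most one. Minimizing jointly over $w$ only lowers the exponent. This proves (3), and Markov's inequality gives the confidence bound. □

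## B BUDGETS AND SAMPLING DESIGNS

**The replay coupling.** Generate all indices of a uniform replay in advance, and condition on them. Before its first aborting index, each source supplies distinct observations, which are independent with the true law. Averaged over the data, a uniform replay is therefore *a true episode with independent uniform indices, stopped at the first aborting index*. In particular, $\mathbb E\widehat J\le J^\star$.

### B.1 The constrained objective

*Proof of Theorem 2.* Let $F_0$ be the deterministic constant term of $F$, and put $\Delta=J^\star-F_0\ge0$. If $\Delta=0$, then $\widehat J=J^\star$ almost surely, and the bound cannot fail. Assume $\Delta>0$, and work on the event $\underline J(b)>J^\star$. Define

$$\varphi(c)=\log\frac{\underline J(c)-F_0}\Delta,\qquad c\ge0 .$$

Weights of finite cost are positive, so $\varphi$ is finite. Also $\varphi(b)>0$.

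The function $\varphi$ is convex. Given $w,w'$ and $\theta\in[0,1]$, use weights $w_{ij}^{1-\theta}(w'_{ij})^\theta$ for $j\ge1$, and give the remaining mass to index zero. By the arithmetic–geometric mean inequality, that mass is at least $w_{i0}^{1-\theta}(w'_{i0})^\theta$. The cost is therefore at most $(1-\theta)K(w)+\theta K(w')$. Hölder's inequality bounds the new value of $F-F_0$ by $(F(w)-F_0)^{1-\theta}(F(w')-F_0)^\theta$.

Next, multiply all weights with $j\ge1$ by $e^{-t}$, for $t>0$, and move the freed mass to index zero. This raises $K$ by at most $nt$ and multiplies $F-F_0$ by at most $e^{-t}$. Hence $\varphi(c+nt)\le\varphi(c)-t$. A subgradient of $\varphi$ at $b$ therefore equals $-1/k$ for some $k\in(0,n]$, and

$$k\varphi(c)+c>b\qquad\text{for all }c\ge0.\tag{12}$$

If $k\le1$, taking $c=0$ gives $\widehat J-F_0>e^b\Delta$. By Markov's inequality, this has probability at most $e^{-b}$.

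If $k>1$, let $k'$ be the largest grid point below $k$ in $\{e^{l/b}:0\le l<\lceil b\log n\rceil\}$. Then $1-1/b\le k'/k\le1$. For every $w$ with finite cost $c=K(w)$, the inequality $x-1\ge\log x$ and (12) give

$$\frac{k'}\Delta(F(w)-J^\star)+K(w)\ge k'\varphi(c)+c\ge\frac{k'}k\big(k\varphi(c)+c\big)\ge b-1 .$$

For each grid point, Theorem 1 with $\lambda=k'/\Delta$ bounds the probability of this event by $e^{1-b}$. A union bound proves (4).

Finally, $1+e\lceil b\log n\rceil\le4b\log(en)$. At $b=x+\log(2x)$ we have $b\le2x$, so $be^{-b}\le e^{-x}$. This proves the claim about (5). □

### B.2 The two corollaries

*Proof of Corollary 3.* Let $w$ attain $\underline J(b)$. For $N_i>0$, put $v_{ij}=w_{ij}/(1-w_{i0})$ and $p_i=\sum_{j\ge1}v_{ij}\delta_{X_{ij}}$. Choose $p_i$ arbitrarily when $N_i=0$. Write $\mathrm{kl}$ for the Bernoulli divergence. The log-sum inequality gives

$$N_iD_{\rm KL}(\widehat p_i\|p_i)\le-\sum_{j\ge1}\log(N_iv_{ij})=K_i(w_i)-M_i\,\mathrm{kl}(1/M_i\|w_{i0})\le K_i(w_i).$$

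Thus $p\in\mathcal U_b$. Since $\phi\ge0$ and $\phi(y)\ge y/2-\log2$, every weight satisfies $w_{ij}\le(2b+2)/M_i$.

Run an episode under $p$, drawing indices from $v_i$ for covered sources. Mark each request independently with probability $w_{i0}$, and also mark repeated indices. Aborting at the first mark produces the $w$-replay. The $t$th request to source $i$ is marked with conditional probability at most $t(2b+2)/M_i$. Summing over requests and using $Y\le1$ gives

$$\underline J(b)=F(w)\ge\mathbb E_p\Big[Y-(b+1)\sum_i\tau_i(\tau_i+1)/M_i\Big].$$

Apply Theorem 2. □

*Proof of Corollary 4.* After collection, fill the quotas with fresh draws. Fix an array $(x_{ij})$ of positive-probability outcomes. In order of observation, the running product of $\mathbf 1\{X_{ij}=x_{ij}\}/p_i^\star(x_{ij})$ is a bounded martingale of mean one. The completed array therefore has the product law of Section 2. Aborting at unfilled indices lowers $F$ pointwise and leaves $K$ unchanged, so both theorems transfer. □

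## C MARGIN AND COMPARATOR BOUNDS

### C.1 The empirical bound

*Proof of Proposition 5.* Let $K(w)\le b$ and $0<\lambda<1/\widehat c$. Put $y_{ij}=M_iw_{ij}$, $\alpha_{ij}=1-\lambda c_{ij}$, and $\bar\alpha_i=1-\lambda\bar c_i$. Then

$$\lambda(F(w)-\widehat J)+K(w)\ge-\sum_{i,j}\alpha_{ij}\log y_{ij}\ge-\sum_{i,j}\alpha_{ij}\log\frac{\alpha_{ij}}{\bar\alpha_i}\ge-\frac{\lambda^2\widehat\Sigma^2}{2(1-\lambda\widehat c)} .$$

The first step is (9). The second optimizes subject to $\sum_jy_{ij}=M_i$. The third is Taylor's theorem for $x\log x$ on $[1-\lambda\widehat c,1]$. Hence

$$F(w)\ge\widehat J-\frac b\lambda-\frac{\widehat\Sigma^2}{2(1/\lambda-\widehat c)} .$$

Let $1/\lambda$ decrease to $\widehat c+\widehat\Sigma/\sqrt{2b}$. □

### C.2 The population bound

*Proof of Theorem 6.* We bound the expectation of each term in (6). For a true episode, put $S=\sum_l\tau_l/M_l$, so that $\mathbb ES=B$. The event $\{\tau_i\ge t\}$ is independent of $Z_{it}$, so $0\le g_i\le d_i$.

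**The center and the range.** Each request has at most $T$ aborting indices. The replay coupling gives $J^\star-\mathbb E\widehat J\le TB$.

Let $\widehat d_i$ be the expected number of requests to source $i$ in a uniform replay, given the data. Then $c_{ij}\le\widehat d_i/M_i$ and $\mathbb E\widehat d_i\le d_i$. Hence $\mathbb E\widehat c\le B$.

**The variance term.** For $j\ge1$, put $e_{ij}=M_ic_{ij}-g_i(X_{ij})$. Replacing $\bar c_i$ by $\mathbb Eg_i/M_i$ can only increase $\widehat\Sigma$. The triangle and Jensen inequalities then give

$$\mathbb E\widehat\Sigma\le\Sigma+\Big(\sum_i\frac{d_i^2}{M_i^2}+\sum_{i:N_i>0}\frac{\mathbb Ee_{i1}^2}{M_i}\Big)^{1/2}.\tag{13}$$

Fix a covered source $i$ and condition on $X_{i1}=x$. In the *$t$-forced replay*, the $t$th request to source $i$ receives $x$. Other requests use uniform indices, and index $(i,1)$ also aborts. Its score is $Y\mathbf 1\{\tau_i\ge t\}$, or zero after an abort. If $G_t$ is its expected score given the data, then $M_ic_{i1}=\sum_{t\le T}G_t$. The replay coupling identifies this replay, until it aborts, with a true episode having $Z_{it}=x$.

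First consider the conditional bias $\delta(x)=g_i(x)-\sum_t\mathbb E[G_t\mid x]$, which lies in $[0,d_i]$. On an episode with $\tau_i\ge t$, an unforced request has at most $T$ aborting indices: zero, $(i,1)$, and at most $T-2$ earlier ones. The abort probability is thus at most $TS$. Summing over $t$ and averaging over $x$ gives $\mathbb E\delta\le T\,\mathbb E[\tau_iS]$. Therefore

$$\mathbb E\delta^2\le Td_i\,\mathbb E[\tau_iS].\tag{14}$$

For the conditional variance, run a $t$-forced and a $t'$-forced replay on the same data, with independent randomness. Call their scores $R$ and $R'$. Redraw the observations read by the first replay's unforced requests. Given $x$, the resulting dataset has the original law and is independent of the first replay. Let $R''$ be the second replay's score on this dataset, using the same randomness as for $R'$. Then

$$\operatorname{Cov}(G_t,G_{t'}\mid x)=\mathbb E[R(R'-R'')\mid x],$$

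and $R'=R''$ unless the run on the new dataset selects a redrawn index.

Forcing changes a true episode only if request $(i,t')$ occurs. The run on the new dataset therefore makes at most $d_l+T\,\mathbb P(\tau_i\ge t')$ requests to source $l$ in expectation. Given the first replay, with request counts $\tau_l$, it selects a redrawn index with probability at most

$$\sum_l\frac{\tau_l}{M_l}\big(d_l+T\,\mathbb P(\tau_i\ge t')\big)\le T\kappa+T\,\mathbb P(\tau_i\ge t')\,S .$$

The score $R$ vanishes after an abort and is at most $\mathbf 1\{\tau_i\ge t\}$. Sum over $t,t'\le T$ and average over $x$ to obtain

$$\mathbb E\operatorname{Var}(M_ic_{i1}\mid X_{i1})\le T^2\kappa d_i+Td_i\,\mathbb E[\tau_iS].\tag{15}$$

Add (14) and (15), divide by $M_i$, and sum over $i$. Since $d_i/M_i\le\kappa$ and $\sum_i\tau_i\le T$,

$$\sum_{i:N_i>0}\mathbb Ee_{i1}^2/M_i\le3T^2\kappa B .$$

Also $\sum_id_i^2/M_i^2\le\kappa B$ and $\kappa\le B$. Thus (13) gives $\mathbb E\widehat\Sigma\le\Sigma+2TB$. Substituting the three bounds into (6) proves the first inequality in (7).

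**The coverage form.** In a true episode, put

$$U=\sum_i\frac1{M_i}\sum_{t\le\tau_i}\big(g_i(Z_{it})-\mathbb Eg_i\big).$$

In order of request, the summands are martingale differences. Hence $\mathbb EU=0$ and $\mathbb EU^2=\sum_id_i\operatorname{Var}(g_i)/M_i^2\le\kappa\Sigma^2$. The definition of $g_i$ gives $\mathbb E[YU]=\Sigma^2$. Cauchy–Schwarz now gives $\Sigma^2\le\kappa\operatorname{Var}(Y)$. □

*Proof of Corollary 7.* By Theorem 2 and a union bound, all lower bounds hold simultaneously with probability at least $1-\beta$. By the choice of $\widehat\pi$,

$$J^{\pi^\dagger}-J^{\widehat\pi}\le\big(J^{\pi^\dagger}-\underline J^{\pi^\dagger}(b)\big)+\big(\underline J^{\widehat\pi}(b)-J^{\widehat\pi}\big).$$

The second term is nonpositive on that event and at most one otherwise. Theorem 6 bounds the mean of the first term. The coverage condition gives $d_i/M_i\le CT/n$, which yields the last two inequalities. □

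## D COUNTEREXAMPLES

*Proof of Theorem 8.* (a) Take $m$ fair Bernoulli sources with one observation each. An episode selects a source uniformly and returns its draw, so $J^\star=1/2$. Let $\bar X$ be the mean observation. Every $p\in\mathcal U_b$ satisfies

$$\sum_i\big(1-p_i(X_{i1})\big)\le-\sum_i\log p_i(X_{i1})\le b .$$

Thus $J(p)\ge\bar X-b/m$, and the central limit theorem gives the claim.

(b) Let the source be uniform on $120N$ outcomes. An episode makes two requests and returns one if the outcomes agree, so $J^\star=1/(120N)$. If $K(w)\le N$, then $Mw_0\le2^N$ implies $\prod_{j\ge1}(Mw_j)\ge(2e)^{-N}$. With reuse permitted, the arithmetic–geometric mean inequality gives

$$F(w)\ge\sum_{j\ge1}w_j^2\ge\frac N{4e^2M^2}\ge\frac1{16e^2N}>J^\star .$$

(c) Let $\theta$ be a law on modes $\{0,\dots,d\}$. At row $l\in\{1,\dots,d\}$, mode $l$ produces success and every other mode produces a fair coin. Only the successor is observed, so the success probability is $(1+\theta_l)/2$. An episode visits a uniformly chosen row and returns its success indicator. Thus

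$$J(\theta)=\frac12+\frac1{2d}\sum_{l\ge1}\theta_l .$$

Let the true law be concentrated on mode zero, and write the observed success frequency at row $l$ as $(1+u_l)/2$. Then $\sqrt N u$ converges in law to a standard normal vector $\xi$. The log likelihood relative to the truth is

$$\ell(\theta)=\frac N2\sum_l\big[(1+u_l)\log(1+\theta_l)+(1-u_l)\log(1-\theta_l)\big]\le N\sum_lu_l\theta_l .$$

Uniformly over $\{J(\theta)\le J^\star+\epsilon_N\}$, this is at most $2d|\epsilon_N|N\max_l|u_l|=o_{\mathbb P}(1)$.

The point with $\theta_l=(u_l)_+$ for $l\ge1$ is feasible with probability tending to one. By Taylor expansion, its log likelihood converges in law to $\Lambda=\frac12\sum_l(\xi_l)_+^2$. The lower limit of the failure probability is therefore at least $\mathbb P\{\Lambda>d/8\}$. Since $\Lambda$ has mean $d/4$ and variance $5d/16$, Chebyshev's inequality bounds this below by $1-20/d$. □

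## E PROOF DEPENDENCIES AND RELATED WORK

**Inherited tools.** Appending a zero observation goes back to Gaffke (2005), and pseudo-observations also appear in adjusted empirical likelihood (Chen et al., 2008). Replay without reuse appears in Fonteneau et al. (2010) and Mandel et al. (2016). Lemma 9 is the Gamma case of a known Bregman transport inequality (Bobkov & Ledoux, 2000; Cordero-Erausquin, 2017), proved by the monotone-map method of Talagrand (1996). The source-by-source argument follows the tensorization of infimum convolutions (Maurey, 1991).

The grid in Theorem 2 is the peeling device used by Garivier & Cappé (2011). Convexity in logarithmic coordinates is standard geometric programming, applied to parametric MDPs by Cubuktepe et al. (2017). The quantity $\widehat\Sigma^2$ is an infinitesimal jackknife variance (Efron, 2014). Theorem 8(c) uses the boundary effect of Chernoff (1954). The new steps are Lemma 10, the resulting calibration for shared models, and its margin analysis.

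**Likelihood bounds for policy values.** Uehara & Sun (2023) and Anonymous (2027) calibrate by containment, so their budgets grow with model complexity. Dai et al. (2020) prove a one-degree-of-freedom limit for empirical-likelihood policy evaluation, but their finite-sample threshold grows as a VC dimension times $\log n$. Li et al. (2025) prove large-deviation optimality of a coupled likelihood bound, with a dimension-dependent correction at finite sample sizes. For simulators with several unknown inputs, Lam & Qian (2017) establish asymptotic empirical-likelihood calibration. Theorem 2 gives finite-sample validity in that setting for the corrected objective. We know of no earlier dimension-free finite-sample likelihood calibration for it.

**A single mean.** Ming et al. (2026) and Zhu & Duchi (2026) prove that the budget $\log(1/\beta)$ is valid for one nonnegative mean, without a fictitious observation. Their result is sharper than Theorem 2 for one source and one request. Our theorem permits any number of sources and repeated adaptive requests.

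**Other finite-sample bounds.** Duan & Wang (2020) obtain a dimension-free leading term for linear off-policy evaluation, once the sample size exceeds a dimension-dependent threshold. Maurer & Pontil (2018) give empirical Bernstein bounds for nonlinear statistics under uniform bounds on their first and second differences. Proposition 5 needs neither condition. Splitting the data into disjoint simulated episodes also gives dimension-free validity, but retains the simulation noise. Its variance scale is $\kappa\operatorname{Var}(Y)$, which by (7) is never smaller than $\Sigma^2$.
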